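# Optimal use of recurrent negative control infections in prevention trials with shared, unmeasured exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure drives the risk of infection in a prevention trial but usually cannot be measured. Infections that the intervention does not affect, called negative control outcomes (NCOs), have been proposed as a substitute. We determine how good a substitute they can be. We consider a randomized trial with independent, possibly treatment-dependent dropout, in which a primary infection and recurrent NCO infections arise independently from the same exposure process. The ratio of their hazards follows a log-linear model, cumulative exposure is continuous and bounded, and the exposure law is otherwise unrestricted. We construct estimators of per-exposure efficacy and of arm-specific survival that are semiparametrically efficient at every such law, with no smoothness or rate conditions.

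When the hazard ratio is constant within arms, we obtain sharp answers about what should be recorded. If the NCO hazard is $k$ times the primary hazard, the first $r$ NCO infections guarantee the fraction $q(1-q^r)$, where $q=k/(1+k)$, of the information that measuring exposure would give. This constant cannot be improved, even if the exposure law is known. A time-to-first NCO therefore guarantees at most one quarter, whereas the full history guarantees $k/(1+k)$. If dropout is also unaffected by treatment, one randomization test has, at every exposure law, the local asymptotic power of the Neyman–Pearson test that knows that law. No test has this property when only a fixed number of NCO infections is recorded.

## 1 Background

Participants in a prevention trial differ in how often and when they meet the pathogen. This variation adds noise to the comparison of arms. It also distorts the comparison over time, because heavily exposed participants leave the placebo risk set first. If exposure were recorded, both problems could be removed by putting it in the hazard model. Since it is not, one would like to know how much of that benefit can be recovered from data that trials do collect.

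Infections with other pathogens are natural candidates. Etievant, Sampson and Gail [1] adjusted for indicators of infection with untargeted HPV types, and Ashby et al. [2] studied NCO adjustment in early-phase trials. Ashby, Zhang, Garcia, Ye, Janes and Zhang [3] moved from an indicator to the censored time of the first NCO infection, and named recurrent NCOs as a direction for future work. These adjustments are motivated by shared exposure, but they treat the NCO as a covariate that is balanced between arms. They do not say how close one can come to a trial in which exposure is measured.

A second approach uses shared exposure directly. Ashby et al. [4] let both infections depend on one time-varying frailty and eliminate it by asking which infection came first, as in the paired partial likelihood of Holt and Prentice [5]. That likelihood does not use randomization, repeat infections, or anything that happens after the primary infection. To our knowledge, the efficiency bound that accounts for all three was unknown. Efficiency theory for frailty and mixture models has concentrated on scalar latent variables [6, 7], whereas here the latent variable is an entire function of time.

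We solve this problem for the shared frailty model of [4], with randomized treatment, a recurrent NCO and a log-linear hazard ratio. In Section 2, we show that two explicit families of estimating functions contain all the information in the model, and we combine them into efficient estimators. In Section 3, we take the hazard ratio constant within arms. We find the sharp information guarantee for each number of recorded NCO infections, and show that, in testing, adaptation to the unknown exposure law requires the full history. Section 4 discusses limitations. Proofs are in Appendix A.

## 2 Methods

### 2.1 Notation and Data Structure

Scale time so that the trial ends at $1$. A participant has covariates $X\in\mathbb R^p$, a treatment $A\in\{0,1\}$ with $P(A=1)=\pi$, and an end of follow-up $C\in(0,1]$. Let $Y^*$ be the time of the first primary infection and $N^*\subset(0,1]$ the finite set of NCO infection times. NCO surveillance continues after a primary infection. We observe $n$ independent copies of

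$$
O=(D,X,Y,N),\qquad D=(A,C),\qquad N=N^*\cap(0,C],
$$

where $Y=Y^*$ if $Y^*\le C$ and $Y=\infty$ otherwise. Put $\Delta=I(Y<\infty)$ and $\widetilde Y=Y\wedge C$.

Cumulative exposure is an unobserved random function $\Lambda$ on $[0,1]$ that is continuous and nondecreasing, with $\Lambda(0)=0$. The law $Q$ of $(X,\Lambda)$, which we call the exposure law, and the law $G$ of $D$ are unknown. For a function $u$ of time we write

$$
u^N=\prod_{z\in N}u(z).
$$

Sample averages are denoted by $\mathbb P_n$.

### 2.2 Estimand, Assumptions, and Identification

**Assumption 1 (Randomization and independent dropout).** $D$ is independent of $(X,\Lambda)$, and $P(A=a,C=1)>0$ for $a=0,1$.

The dropout distribution may differ between arms.

**Assumption 2 (Shared exposure).** Given $(D,X,\Lambda)$, the set $N^*$ is a Poisson process with mean measure $d\Lambda$, the time $Y^*$ is independent of $N^*$, and

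$$
P(Y^*>t\mid D,X,\Lambda)=\exp\Big(-\int_0^t\rho\,d\Lambda\Big),\qquad \rho(t)=\exp\{\gamma^\top Z(t)\}.
$$

Here $Z(t)=Z(t,A,X)$ is a known bounded measurable vector function and $\gamma$ is unknown.

Thus $\rho$ is the ratio of the primary hazard to the NCO hazard. Its treatment terms describe efficacy per unit of exposure. Other terms may describe waning, covariate effects, or different seasonal patterns of the two pathogens. We write $\underline\rho>0$ and $\bar\rho$ for lower and upper bounds on $\rho$.

**Assumption 3 (Bounded exposure and full rank).** $\Lambda(1)\le b$ for some unknown constant $b$, and $\mathcal I_{\rm or}=E[\Delta Z(Y)Z(Y)^\top]$ is nonsingular.

Our targets are $\gamma$ and the survival probabilities $S_a(t_0)=P(Y^*>t_0\mid A=a)$ studied in [3]. If $\Lambda$ were observed, the score for $\gamma$ would be

$$
\ell^F=\Delta Z(Y)-\int_0^{\widetilde Y}Z\rho\,d\Lambda .
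$$

Its variance $\mathcal I_{\rm or}$ is the oracle information.

The parameter $\gamma$ is identified by logistic regression of infection type on $Z$, over all infections up to $\widetilde Y$. This is the recurrent version of the partial likelihood in [4, 5]. Its score is

$$
U=\frac{\Delta Z(Y)}{1+\rho(Y)}-\sum_{z\in N,\ z\le\widetilde Y}\frac{\rho(z)Z(z)}{1+\rho(z)} .
$$

Both terms have the same compensator, so $E[U\mid D,X,\Lambda]=0$. The variance of $U$ and its expected negative derivative both equal

$$
\mathcal I_{\rm PL}=E\Big[\frac{\Delta Z(Y)Z(Y)^\top}{1+\rho(Y)}\Big].
$$

The objective is concave, so its maximizer $\widetilde\gamma$ is asymptotically normal with variance $\mathcal I_{\rm PL}^{-1}$.

### 2.3 Efficiency calculations

Call $Q'$ *admissible* if it has bounded exposure and the observed-data law $P'$ generated by $(\gamma,Q',G)$ has a bounded density with respect to the true law $P$. We use the one-sided paths

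$$
\gamma+\epsilon h,\qquad Q+\epsilon c\,(Q'-Q),\qquad (1+\epsilon g)\,dG,\qquad \epsilon\downarrow0,
$$

where $c\ge0$, $Q'$ is admissible, and $g(D)$ is bounded with mean zero. Because $Z$ and exposure are bounded, the observed-data density along such a path is

$$
1+\epsilon\{h^\top\dot\ell+c\,(dP'/dP-1)+g\}+O(\epsilon^2),\qquad \dot\ell=E[\ell^F\mid O],
$$

uniformly in $O$. These scores form a convex cone. The convolution and local asymptotic minimax theorems therefore apply, with the efficient influence function given by projecting any gradient onto the closed linear span of the cone [8, Theorems 25.20 and 25.21]. We call an estimator *efficient* if it is asymptotically linear with that influence function.

Let $\mathcal T$ be the closed linear span of the scores with $h=0$. We describe its orthogonal complement $\mathcal T^\perp$ among mean-zero functions in $L^2(P)$, using two families.

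The first family expresses balance. Let $\mathcal B$ consist of the square-integrable functions $f(D,X,N)$ with

$$
E[f\mid X,N^*]=0,\qquad E[f\mid D]=0 .
$$

These are augmentation terms of the kind used in covariate adjustment [9].

The second family expresses shared exposure. Define

$$
\Gamma_{t,u}=I(Y>t)\,u^N-\big(u-\rho I_{[0,t]}\big)^N. \tag{1}
$$

Given $(D,X,\Lambda)$, both terms have mean $\exp\int_0^C(u-1-\rho I_{[0,t]})\,d\Lambda$. So the NCO history predicts the participant's own primary infection status without bias, whatever the exposure. For $u=1$ and constant $\rho$, this is the Poisson identity behind the Good–Toulmin estimator [10]. Let $\mathcal E$ be the closed linear span of the functions $w(D,X)\Gamma_{t,u}$, where $t\in[0,1]$, $w$ is bounded, and $u=u(z,D,X)$ is bounded and nonnegative.

**Theorem 1 (Efficient score).** *Under Assumptions 1–3,*

$$
\mathcal T^\perp=\overline{\mathcal E+\mathcal B}.
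$$

*Let $\Pi$ be the projection onto this space, $\widetilde\ell=\Pi\dot\ell$ and $\mathcal I=E[\widetilde\ell\,\widetilde\ell^\top]$. The efficient influence function of $\gamma$ is $\mathcal I^{-1}\widetilde\ell$, and*

$$
(1+\bar\rho)^{-1}\mathcal I_{\rm or}\preceq\mathcal I_{\rm PL}\preceq\mathcal I\preceq\mathcal I_{\rm or}. \tag{2}
$$

In words, balance and identity (1) exhaust what a regular estimator can use. No richness condition on the support of $Q$ is needed. The proof scales every participant's exposure by a factor $s$. For small $s$, the scaled trial can be simulated from NCO data alone, and the claim reduces to completeness of the Poisson family. A signed version of the simulation is analytic in $s$ and carries the conclusion back to $s=1$.

### 2.4 A regularized one-step estimator

Theorem 1 lets us reach the bound without estimating $Q$. We use regularized moment estimation in the manner of Carrasco and Florens [11].

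Below, $t$ and $c$ are rational numbers in $[0,1]$. The set $S$ ranges over a countable algebra generating the relevant Borel sets. The function $u$ ranges over left-continuous step functions with rational breakpoints and rational values in $[0,1]$. Enumerate as $\psi_1,\psi_2,\ldots$ all functions of the two forms

$$
I\{(D,X)\in S\}\,\Gamma_{t,u},\qquad (f-\bar f)\,(v\,Ee-e\,Ev), \tag{3}
$$

where

$$
f=I(X\in S)\,u^{N\cap(0,c]},\quad v=I(A=a,\,C\ge c),\quad e=I(C=1),\quad \bar f=E[ef]/Ee .
$$

Let $\psi=(2^{-j}\psi_j)_{j\ge1}$, a random element of $\ell^2$. Obtain $\widehat\psi$ by substituting $\widetilde\gamma$ for $\gamma$ and sample means for expectations. With $\eta_n=n^{-1/5}$, put

$$
\widehat\Omega=(\mathbb P_n\widehat\psi\widehat\psi^\top+\eta_n)^{-1},\qquad 
\widehat M=-\mathbb P_n\partial_\gamma\widehat\psi,\qquad 
\widehat{\mathcal I}=\widehat M^\top\widehat\Omega\widehat M,
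$$

and define

$$
\widehat\gamma=\widetilde\gamma+\widehat{\mathcal I}^{-1}\widehat M^\top\widehat\Omega\,\mathbb P_n\widehat\psi .
$$

For survival, let $v_0=I(A=a,C\ge t_0)$, and let $\widetilde S$ be the proportion with $Y>t_0$ among participants with $v_0=1$. Its influence function is $\varphi=v_0\{I(Y>t_0)-S_a(t_0)\}/Ev_0$, with plug-in estimate $\widehat\varphi$. Define

$$
\widehat S_a(t_0)=\widetilde S-(\mathbb P_n\widehat\psi\widehat\varphi)^\top\widehat\Omega\,\big\{\mathbb P_n\widehat\psi-\widehat M(\widehat\gamma-\widetilde\gamma)\big\}.
$$

**Theorem 2 (Efficiency at every exposure law).** *Under Assumptions 1–3, $\widehat\gamma$ and $\widehat S_a(t_0)$ are efficient. In particular, $\sqrt n(\widehat\gamma-\gamma)\to N(0,\mathcal I^{-1})$ in distribution. Moreover, $\widehat{\mathcal I}\to\mathcal I$ in probability.*

The same estimator, with the same tuning, works whether exposure is constant, arrives in bursts, or has no density in time.

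## 3 The Value of the Negative Control

We now take $Z=(1-A,A)^\top$, so that the hazard ratio is a constant $\rho_a$ in arm $a$. Per-exposure efficacy is $1-e^\beta$, where $\beta=\log(\rho_1/\rho_0)$. For $r\in\{0,1,\ldots,\infty\}$, let $O_r$ be $O$ with only the first $r$ points of $N$ retained. The record $O_1$ contains the data considered in [3].

### 3.1 Information per primary infection

Put $m_a=P(A=a,\Delta=1)$ and $q_a=1/(1+\rho_a)$. With exposure observed, the information about $\log\rho_a$ is $m_a$, and the variance bound for $\beta$ is $1/m_0+1/m_1$.

**Theorem 3 (Sharp guarantee).** *Suppose Assumptions 1–3 hold with ratios constant within arms.*

*(a) For $1\le r\le\infty$, there is an estimator of $\beta$ based on $O_r$ that, at every exposure law, is asymptotically normal with variance at most*

$$
\sum_{a=0}^1\frac1{m_a\,q_a(1-q_a^r)} .
$$

*For $r=\infty$, the estimator of Theorem 2 has this property.*

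*(b) Fix $0\le r\le\infty$, $\rho_0$, $\rho_1$ and $\epsilon>0$. There is an exposure law, with no covariates, no dropout and $P(\Delta=1)<\epsilon$, under which the Fisher information in $O_r$ about $\log\rho_a$ is at most $m_a\{q_a(1-q_a^r)+\epsilon\}$ for both $a$. This holds with the exposure law treated as known.*

If the NCO hazard is twice the primary hazard, the guarantee is $2/9$ for a time-to-first NCO and $2/3$ for the full history. At ten times the primary hazard, the figures are about 8% and 91%. A very common NCO is used up early if only its first occurrence is kept. Without an NCO there is no guarantee at all.

These are worst-case figures. The least favorable laws in our proof concentrate heavy, irregular exposure in a small group, so that infection times reveal almost nothing beyond their order.

### 3.2 An exact test with oracle power

Suppose also that $C$ is independent of $A$, and that treatments are independent Bernoulli draws with known $\pi$. Consider the null $\rho_0=\rho_1=\rho$ and the local alternatives

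$$
\log\rho_a=\log\rho-h(a-\pi)/\sqrt n,\qquad h>0 .
$$

Under the null, define

$$
\zeta_r=E[\Delta-\rho\Lambda(\widetilde Y)\mid O_r],\qquad i_r=\pi(1-\pi)E\zeta_r^2 .
$$

The alternatives have score $-h(A-\pi)\zeta_r$. A statistician who observes $O_r$ and knows $Q$, $G$ and $\rho$ would use the Neyman–Pearson test. At level $\alpha\in(0,1)$, its limiting power is

$$
\Phi\big(h\sqrt{i_r}-z_{1-\alpha}\big). \tag{4}
$$

Although $\zeta_\infty$ involves unmeasured exposure, it can be learned from blinded data, much as a Poisson posterior mean is learned in Robbins' empirical Bayes formula [12]. With $S,t,u$ as in Section 2.4, enumerate the pairs

$$
\chi_j=I\{(C,X)\in S\}\,I(Y>t)\,u^N,\qquad 
\dot\chi_j=I\{(C,X)\in S\}\,\frac{\partial}{\partial\log\rho}\big(u-\rho I_{[0,t]}\big)^N .
$$

Form $\chi$ and $\dot\chi$ with weights $2^{-j}$. Evaluate $\dot\chi$ at the pooled ratio of primary to NCO infections up to $\widetilde Y$, taken to be $1$ if either count is zero. Set

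$$
\widehat\zeta=\chi^\top(\mathbb P_n\chi\chi^\top+\eta_n)^{-1}\mathbb P_n\dot\chi .
$$

The test rejects when the lower-tail randomization p-value of $\sum_i(A_i-\pi)\widehat\zeta(O_i)$ is at most $\alpha$. Calibrating blinded scores by re-randomization follows Rosenbaum [13].

**Theorem 4 (Adaptation holds exactly when $r=\infty$).**

*(a) If treatment changes no participant's $(C,X,Y,N)$, the test has level at most $\alpha$ for every $n$, whether or not Assumptions 2 and 3 hold.*

*(b) Under Assumptions 1–3 and the conditions of this subsection, its limiting power equals (4) with $r=\infty$, at every exposure law. The semiparametric variance bound for $\beta$ at the null is $1/i_\infty$.*

*(c) For every finite $r$ and every $\rho$, there are two bounded exposure laws, with no covariates and no dropout, that give the same null distribution of $O_r$ and have the following property. No sequence of tests based on $O_r$ with asymptotic level $\alpha$ attains (4) at both.*

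With the full history, ignorance of the exposure law costs no local power. For example, if exposure is in fact determined by $X$, then $1/i_\infty$ is the oracle variance. The partial likelihood variance is then larger by the factor $1+\rho$, which is unbounded as the NCO becomes rare.

### 3.3 Comparison with covariate-type adjustment

Using the NCO only as a balanced covariate has a ceiling that can be read from two-by-two tables. Let $p_a=1-S_a(t_0)>0$, and define the attributable fraction

$$
F_a=1-P\big(Y\le t_0\mid A=a,\ N\cap(0,t_0]=\emptyset\big)/p_a .
$$

**Proposition 1.** *Suppose Assumptions 1–3 hold with constant ratios $\rho_0,\rho_1\le1$ and no dropout. Consider an estimator of $\log(p_1/p_0)$ whose influence function is the unadjusted one plus a function of $(A,X,N,\Lambda)$. Its proportional variance reduction is at most $\max(F_0,F_1)$.*

Suppose NCO infection carries a relative risk of 1.5 in both arms. If 20% of participants have an NCO infection, the ceiling is about 9%. A reduction of 27% would require nearly three quarters of them to have one. The case study in [3] reports a placebo-arm relative risk near 1.5 and an estimated reduction near 27%. The proposition ignores dropout and does not apply literally to that analysis, but it suggests that shared exposure alone is unlikely to explain a gain of that size.

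## 4 Discussion

Under shared exposure, recurrent NCO infections replace a measurement of exposure at a variance cost of at most the factor $1+\bar\rho$, and the best precision available at each exposure law can be attained. Theorems 3 and 4 give concrete reasons to record repeat infections. The upper bound in (2) is equally relevant to planning. At the null it gives the usual event-count formula for a proportional hazards trial [14]. In this model an NCO can recover power lost to heterogeneous exposure, but it cannot reduce the required number of primary infections below that count.

Our assumptions are stronger than those of [3]. We exclude covariate-dependent dropout, pathogen-specific frailty, immunity after an NCO infection, and a direct effect of one infection on the other. If Assumption 2 fails, the estimators may be biased, although the randomization test keeps its level under the sharp null. Identity (1) supplies checks of that assumption.

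The efficiency and power results are pointwise asymptotic statements, and we have not studied finite-sample performance. Partially shared exposure and a nonparametric hazard ratio remain open.

## A Key proofs

Write $E_\lambda$ for expectation given $(D,X)$ when exposure equals $\lambda$. We use two standard facts about a Poisson process $N$ with finite mean measure $d\lambda$ [15].

- *Coloring.* Coloring its points independently produces independent Poisson processes.
- *Tilting.* For bounded $v\ge0$, multiplying its law by $v^N$ gives $\exp\int(v-1)\,d\lambda$ times the Poisson law with mean measure $v\,d\lambda$.

We write $v\lambda$ for the exposure with increments $v\,d\lambda$. Assumption 3 gives $Ec^{|N|}<\infty$ for every $c>0$, which justifies all uses of dominated convergence below.

### A.1 Theorem 1

If $0\le v\le1$, the likelihood ratio of $(Y,N)$ under $v\lambda$ against $\lambda$ is

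$$
v^N\,v(Y)^\Delta\exp\Big\{\int_0^C(1-v)\,d\lambda+\int_0^{\widetilde Y}(1-v)\rho\,d\lambda\Big\}\le e^{(1+\bar\rho)b}. \tag{5}
$$

Call $w(D,X)I(Y>t)u^N$, with $w,t,u$ as in the definition of $\mathcal E$, a *product function*. Product functions include the indicators of the events

$$
\{(D,X)\in S,\ Y>t,\ N\cap B=\emptyset\}.
$$

These events form a $\pi$-system that generates $\sigma(O)$ and contains an event of probability one. Hence product functions span a dense subspace of $L^2(P)$.

We define two operators. Both are variants of Poisson thinning, which also underlies Mehler's formula [15].

For $0<s\le1/(1+\bar\rho)$, simulate a record $O'$ from $(D,X,N)$ as follows. Independently keep each $z\in N$ with probability $s$, convert it into a primary infection with probability $s\rho(z)$, and otherwise discard it. The primary time in $O'$ is the earliest converted point. Put $L_s\phi=E[\phi(O')\mid D,X,N]$. By coloring, $O'$ has the law of a record with exposure $s\Lambda$. By Jensen's inequality and (5), $L_s$ is bounded on $L^2(P)$.

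For complex $s$ with $|s|<1$, define

$$
K_s\phi(O)=\sum s^{|N_1|}\,\{-(1-s)\rho\}^{N_2}\,\{(1-s)(1+\rho)\}^{N_3}\,\phi(D,X,Y\wedge\min N_2,N_1).
$$

The sum is over ordered partitions of $N$ into three possibly empty sets, and $\min\emptyset=\infty$. Summing over the three choices at each point gives

$$
K_s\{wI(Y>t)u^N\}=wI(Y>t)\,u_s^N,\qquad 
L_s\{wI(Y>t)u^N\}=w\,\big(u_s-\rho I_{[0,t]}\big)^N, \tag{6}
$$

where $u_s=1-s+su+(1-s)\rho I_{[0,t]}$.

**Lemma 1.** *The operators $K_s$ are bounded on $L^2(P)$. For $f,\phi\in L^2(P)$, the function $s\mapsto E[fK_s\phi]$ is analytic on the open unit disc, and $K_s\phi\to\phi$ in $L^2(P)$ as $s\uparrow1$ along the real axis.*

*Proof.* Let $\theta=(1+|s|^2)/2$. The numbers $\theta^{|N_1|}\{(1-\theta)/2\}^{|N_2|+|N_3|}$ sum to one over partitions. Cauchy–Schwarz with these weights, together with $|s|^2\le\theta$, gives

$$
|K_s\phi|^2\le\sum\kappa^{|N_2|+|N_3|}\,|\phi(D,X,Y\wedge\min N_2,N_1)|^2,\qquad 
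\kappa=\frac{4(1+\bar\rho)^2|1-s|^2}{1-|s|^2}.
$$

The right side equals $(1+2\kappa)^{|N|}$ times an average over colorings with probabilities proportional to $(1,\kappa,\kappa)$. By tilting and coloring, its $E_\lambda$-expectation is

$$
e^{2\kappa\lambda(C)}\,E|\phi(D,X,Y\wedge\min N_2,N_1)|^2,
$$

where now $N_1$ and $N_2$ are independent Poisson processes on $(0,C]$ with means $d\lambda$ and $\kappa\,d\lambda$, independent of $Y$. The time $Y\wedge\min N_2$ has hazard $(\rho+\kappa)\,d\lambda$, so its law is at most $1+\kappa/\underline\rho$ times that of $Y$. Therefore

$$
\|K_s\|^2\le e^{2\kappa b}(1+\kappa/\underline\rho).
$$

This bound is uniform on compact subsets of the disc and on the real interval $[0,1)$. For product functions $\phi$, analyticity and convergence follow from (6). Density and the uniform bounds extend both to every $\phi$. ∎

*Step 1: $\mathcal E$ and $\mathcal B$ lie in $\mathcal T^\perp$.* The functions $w\Gamma_{t,u}$ have mean zero given $(D,X,\Lambda)$ for every exposure, so they are orthogonal to all nuisance scores.

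Let $f\in\mathcal B$. It is orthogonal to functions of $D$ by definition. Its average over $D\sim G$ vanishes for almost every $(X,N^*)$ under $Q$. The law of $(X,N^*)$ is that of $(X,N)$ given $C=1$, so under an admissible $Q'$ it is absolutely continuous with respect to its law under $Q$. Hence $E_{P'}f=0$.

*Step 2: for $\phi\in\mathcal T^\perp$ and small $s>0$, we have $E[L_s\phi\mid X,N^*]=0$.* Let $w(X)$ be an indicator with positive mean, and let $v$ be an indicator function of time. Tilting gives

$$
E[w\,v^{N^*}L_s\phi]=E\Big[w\exp\Big\{-\int_0^1(1-v)\,d\Lambda\Big\}E_{sv\Lambda}\phi\Big].
$$

The weight on the right does not involve $D$. The right side is therefore a constant times $E_{P'}\phi$, where $Q'$ is the law of $(X,sv\Lambda)$ after reweighting $Q$ by that weight. This $Q'$ is admissible by (5), so $E_{P'}\phi=0$. The functions $wv^{N^*}$ are indicators of a $\pi$-system generating $\sigma(X,N^*)$, which proves the claim. Since $D$ is independent of $(X,N^*)$, it follows that

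$$
L_s\phi-E[L_s\phi\mid D]\in\mathcal B .
$$

*Step 3: there is nothing else in $\mathcal T^\perp$.* Suppose $\phi\in\mathcal T^\perp$ is orthogonal to $\mathcal E$ and $\mathcal B$, and let $s>0$ be small. By (6), $K_s-L_s$ maps each product function to $w\Gamma_{t,u_s}\in\mathcal E$. By continuity it maps all of $L^2(P)$ into $\mathcal E$. Now write

$$
K_s\phi=(K_s-L_s)\phi+\big(L_s\phi-E[L_s\phi\mid D]\big)+E[L_s\phi\mid D].
$$

All three terms are orthogonal to $\phi$. Thus $E[\phi K_s\phi]=0$ for small $s>0$. By Lemma 1 this holds on the whole disc, and letting $s\uparrow1$ gives $E\phi^2=0$.

*Step 4: the bounds.* Conditioning and projection reduce variance, so $\mathcal I\preceq\mathcal I_{\rm or}$. Let $M_Y$ and $M_N$ be the two counting process martingales given $(D,X,\Lambda)$, stopped at $\widetilde Y$. They are orthogonal, and

$$
\ell^F=\int Z\,dM_Y,\qquad U=\int\frac{Z}{1+\rho}\,(dM_Y-\rho\,dM_N).
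$$

Hence $E[U\dot\ell^\top]=\operatorname{Var}U=\mathcal I_{\rm PL}$. The components of $U$ lie in $\mathcal T^\perp$, so $\operatorname{Var}(\widetilde\ell-U)=\mathcal I-\mathcal I_{\rm PL}\succeq0$. The first inequality in (2) is immediate.

Finally, $\mathcal I^{-1}\widetilde\ell$ lies in the closed span of the scores and has inner product $h$ with the score of each path. It is therefore the efficient influence function. ∎

### A.2 Theorem 2

**Lemma 2.** *Let $\xi(O)$ be a square-integrable element of $\ell^2$, and let $f\in L^2(P)$. Put $\Sigma=E\xi\xi^\top$, $\mu=E\xi f$ and $c_n=(\Sigma+\eta_n)^{-1}\mu$. Suppose $\widehat\Sigma\succeq0$ and $\widehat\mu$ estimate $\Sigma$ and $\mu$ with norm errors $O_p(n^{-1/2})$. Then*

$$
\|(\widehat\Sigma+\eta_n)^{-1}\widehat\mu-c_n\|=o_p(1),\qquad \|c_n\|=O(n^{1/5}),
$$

*and $c_n^\top\xi$ converges in $L^2(P)$ to the projection of $f$ onto the closed span of the coordinates of $\xi$.*

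*Proof.* Both inverses have norm at most $\eta_n^{-1}$. The resolvent identity bounds the first norm by $O_p(\eta_n^{-2}n^{-1/2})=o_p(1)$. Define $V:\ell^2\to L^2(P)$ by $Vc=c^\top\xi$. Then $c_n^\top\xi=VV^*(VV^*+\eta_n)^{-1}f$, and the last claim follows from the spectral theorem. ∎

*Step 1: the functions (3) have closed span $\mathcal T^\perp$.* They belong to $\mathcal E$ or $\mathcal B$, so it suffices to show that they span these two spaces.

Let $\phi$ be orthogonal to all functions of the first form. A monotone class argument gives $E[\phi w\Gamma_{t,u}]=0$ for every bounded $w(D,X)$. The same then holds when $u$ is chosen from finitely many of our step functions according to the value of $(D,X)$. Every measurable $u(z,D,X)$ with values in $[0,1]$ is a limit of such functions, almost everywhere for the finite measure $E\sum_{z\in N}\delta_{(z,D,X)}$. Dominated convergence extends the identity to these $u$, and right-continuity extends it to all $t$. For bounded $u\ge0$, the function $x\mapsto E[\phi w\Gamma_{t,xu}]$ is entire and vanishes for small $x>0$, hence also at $x=1$. Thus $\phi\perp\mathcal E$.

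For the second form, the products $vf$ include the indicators of

$$
\{A=a,\ C\ge c,\ X\in S,\ N\cap B=\emptyset\},
$$

where $B\subset(0,c]$ is a finite union of rational intervals. These events form a $\pi$-system. They generate $\sigma(D,X,N)$ up to null sets, because $C\notin N$ almost surely. Their indicators also span the constants. So the products $vf$ span a dense subspace of $L^2(D,X,N)$.

On that space, consider the bounded map that first sends $\phi$ to $\phi-eE[\phi\mid X,N^*]/Ee$ and then subtracts the conditional mean given $D$. It fixes $\mathcal B$ pointwise. It sends $vf$ to the second function in (3), divided by $Ee$. Hence those functions span a dense subspace of $\mathcal B$.

*Step 2: expansions.* Let $M=-E\,\partial_\gamma\psi$. Differentiating the identity $E_\gamma\psi(\gamma)=0$ gives $M=E[\psi\dot\ell^\top]$.

Near the true $\gamma$, each function of the first form and its first two derivatives are bounded by $c^{1+|N|}$, with $c$ independent of $j$. For the second form,

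$$
\mathbb P_n\widehat\psi_j=\mathbb P_n(vf)\,\mathbb P_ne-\mathbb P_n(ef)\,\mathbb P_nv .
$$

This differs from $\mathbb P_n\psi_j$ by two products of centered sample means of $[0,1]$-valued variables, so the difference has expected absolute value at most $2/n$. Taylor expansion and summation with the weights $2^{-j}$ now give, in norm,

$$
\mathbb P_n\widehat\psi=\mathbb P_n\psi-M(\widetilde\gamma-\gamma)+O_p(n^{-1}). \tag{7}
$$

The same bounds show that $\mathbb P_n\psi$, $\widehat M-M$, $\mathbb P_n\widehat\psi\widehat\psi^\top-E\psi\psi^\top$ and $\mathbb P_n\widehat\psi\widehat\varphi-E\psi\varphi$ are all $O_p(n^{-1/2})$.

*Step 3: conclusion.* Apply Lemma 2 with $\xi=\psi$ to each component of $\dot\ell$. It gives deterministic $H_n$ with $\widehat\Omega\widehat M-H_n=o_p(1)$, $\|H_n\|=O(n^{1/5})$, and $H_n^\top\psi\to\widetilde\ell$ in $L^2(P)$. Then $H_n^\top M=E[H_n^\top\psi\,\dot\ell^\top]\to\mathcal I$, so $\widehat{\mathcal I}\to\mathcal I$ in probability. By (7) and Chebyshev's inequality,

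$$
\widehat M^\top\widehat\Omega\,\mathbb P_n\widehat\psi=\mathbb P_n\widetilde\ell-\mathcal I(\widetilde\gamma-\gamma)+o_p(n^{-1/2}).
$$

Therefore $\widehat\gamma-\gamma=\mathcal I^{-1}\mathbb P_n\widetilde\ell+o_p(n^{-1/2})$.

The expression in braces in $\widehat S_a(t_0)$ equals $\mathbb P_n\psi-M(\widehat\gamma-\gamma)+O_p(n^{-1})$. Lemma 2 with $f=\varphi$ shows that $\widehat S_a(t_0)$ has influence function

$$
\varphi-\Pi\varphi+E[\varphi\,\widetilde\ell^\top]\,\mathcal I^{-1}\widetilde\ell .
$$

This is the projection of the gradient $\varphi$ onto $\mathcal T\oplus\operatorname{span}\widetilde\ell$, the closed span of all scores. ∎

### A.3 Theorem 3

*Part (a).* Follow each participant until $\widetilde Y$ or the $r$th NCO infection, whichever comes first. Let $\Delta_r$ and $J_r$ count the primary and NCO infections in that period. Estimate $\rho_a$ by the ratio of their totals in arm $a$.

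Within that arm, $\Delta_r-\rho_aJ_r$ is a stopped martingale with mean zero and variance $(1+\rho_a)E[\Delta_r\mid A=a]$. The two log ratios are therefore asymptotically independent and normal, with variances $1/\{q_aP(A=a,\Delta_r=1)\}$.

Given $(D,\Lambda)$ and $\Delta=1$, the variable $\Lambda(Y)$ is exponential with rate $\rho_a$, conditioned to lie below $\Lambda(C)$. The chance of fewer than $r$ earlier NCO infections is nonincreasing in $\Lambda(Y)$. Without the conditioning, its average is $1-q_a^r$. Hence $P(A=a,\Delta_r=1)\ge m_a(1-q_a^r)$. The last assertion of (a) follows from (2).

*Part (b).* We need a random change of time that hides everything but order. Ramsey reductions to order appear in [16], and distributions with indistinguishable order statistics are constructed in [17]. We include a short proof of the version we need. Write $[k]=\{1,\ldots,k\}$.

**Lemma 3.** *For every integer $k$ and every $\delta>0$, there are $k'$ and a random strictly increasing map $H:[k]\to[k']$ with the following property. For every $F\subset[k]$, the laws of $H(F)$ and $H([\,|F|\,])$ are within $\delta$ in total variation.*

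*Proof.* One player chooses an increasing map $H$. The other chooses functions $f_F$ from subsets of $[k']$ to $[0,1]$, one for each $F\subset[k]$, and receives

$$
\sum_F\big\{f_F(H(F))-f_F(H([\,|F|\,]))\big\}.
$$

Given $(f_F)$, color each subset of $[k']$ by the values of all the $f_F$, rounded down to multiples of $\delta2^{-k}$. The number of colors does not depend on $k'$. For $k'$ large enough, Ramsey's theorem, applied successively to each subset size up to $k$, gives a $k$-element set whose subsets of equal size have equal color. Mapping $[k]$ onto it makes the payoff at most $\delta$.

By the minimax theorem, some random $H$ has expected payoff at most $\delta$ against every $(f_F)$. The maximum expected payoff is the sum of the total variation distances in question. ∎

Fix $b$, $k$ and $\delta$, and take $H$ from Lemma 3. Divide $(0,1]$ into $k'$ equal cells. Let $\Lambda$ spread mass $b/k$ uniformly over each of the cells $H(1),\ldots,H(k)$. Work in one arm and drop the subscript $a$. Below, $o(1)$ refers to $\delta\to0$, then $k\to\infty$, then $b\to\infty$.

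The data can be generated from an exponential variable $T$ with rate $\rho$ and a unit Poisson process on $(0,\infty)$, independent of each other and of $H$. Divide $(0,b]$ into $k$ equal blocks. A point in block $j$ becomes an infection in cell $H(j)$, at the same relative position.

Let $R$ be the number of Poisson points before $T$, so that $P(R\ge j)=q^j$. Let $T_k$ be $T$ rounded down to a multiple of $b/k$. The Fisher information per participant in this arm is $\|E[\ell^F\mid O_r]\|^2$, where

$$
\ell^F=I(T\le b)-\rho(T\wedge b).
$$

The variables $\ell^F$, $1-\rho T$ and $1-\rho T_k$ differ by $o(1)$ in $L^2$.

With probability $1-o(1)$, we have $T\le b$ and no block contains two points, counting $T$ as a point. Let $F$ be the set of blocks containing a recorded infection. On this event, $O_r$ is determined by $R\wedge r$, $H(F)$ and the relative positions. We make three replacements. Each changes the joint law of $T_k$ and the record by $o(1)$ in total variation.

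1. Given the blocks occupied by $T$ and by the Poisson points, the relative positions are independent. Those of the Poisson points are uniform, and that of $T$ is within $\rho b/k$ of uniform. Replace them all by independent uniforms.
2. Using Lemma 3, replace $H(F)$ by $H([\,|F|\,])$. The record is now generated from $(R\wedge r,|F|)$ and external randomness.
3. If $r<\infty$, replace $|F|$ by $r+1$, which it equals with probability $1-o(1)$. If $r=\infty$, then $|F|-R-1$ equals, with probability $1-o(1)$, the number of Poisson points in $(T,b]$. Given $(T,R)$ with $T\le b$, that number is Poisson with mean $b-T$. Replace it by an independent Poisson variable with mean $b$. For fixed $T$, the distance between these two laws tends to zero as $b\to\infty$.

After the replacements, the record is generated from $R\wedge r$ and external randomness.

If $|\xi|\le L$, then

$$
\|E[\xi\mid W]\|^2=\sup_{|g|\le L}E[2\xi g(W)-g(W)^2].
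$$

A change in the law of $(\xi,W)$ therefore changes this quantity by at most $4L^2$ times the total variation distance. The variables $1-\rho T_k$ are uniformly square-integrable, and conditional expectation is an $L^2$ contraction. Truncating and then letting $L\to\infty$ gives

$$
\|E[\ell^F\mid O_r]\|^2\le\|E[1-\rho T\mid R\wedge r]\|^2+o(1).
$$

The first term on the right is the Fisher information about $\log\rho$ in $R\wedge r$. Observing $R\wedge r$ amounts to running Bernoulli trials with log odds $\log\rho$ until the first success or the $r$th trial. Each trial has information $q(1-q)$, and the expected number of trials is $(1-q^r)/(1-q)$. The information is therefore $q(1-q^r)$.

Since $P(\Delta=1\mid A=a)\to1$, one choice of $b,k,\delta$ gives the required bound in both arms. Finally, use this exposure with a probability $\epsilon'<\epsilon$, and zero exposure otherwise. This multiplies $m_a$ by $\epsilon'$. It multiplies the information by at most $\epsilon'$, as one sees by revealing who is exposed. ∎

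### A.4 Theorem 4

*Part (a).* The scores $\widehat\zeta(O_i)$ are computed without treatment labels. Under the sharp null they do not change with the assignment, so the randomization p-value is valid.

*Part (b).* Under the null, $A$ is independent of $W=(C,X,Y,N)$, and $\zeta_\infty$ is a bounded function of $W$. It is nonzero by (2). As in Section A.1, the coordinates of $\chi$ span a dense subspace of $L^2(W)$.

Differentiate the identity

$$
E_\rho\chi_j=E\big[I\{(C,X)\in S\}\,(u-\rho I_{[0,t]})^N\big]
$$

with respect to $\log\rho$. The law of $(C,X,N)$ does not involve $\rho$, so $E[\chi\zeta_\infty]=E\dot\chi$. The pooled estimate of $\rho$ is root-$n$ consistent, so Lemma 2 applies. Since $\|\chi\|\le1$, it gives $\mathbb P_n(\widehat\zeta-\zeta_\infty)^2\to0$ in probability.

Conditionally on $W_1,\ldots,W_n$, the variable $n^{-1/2}\sum_i(A_i-\pi)(\widehat\zeta-\zeta_\infty)(W_i)$ thus has mean zero and variance $o_p(1)$. The randomization distribution of the scaled statistic therefore converges to $N(0,i_\infty)$, and the test agrees with the Neyman–Pearson test with null probability tending to one. Contiguity transfers this agreement to the alternatives.

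For the variance bound, note that at the null every exposure score is a function of $W$. So is the score $\zeta_\infty$ for a common change in $\rho_0$ and $\rho_1$. Hence $(A-\pi)\zeta_\infty$ is orthogonal to all of them. It is also orthogonal to functions of $D$, since $E[\zeta_\infty\mid D]=0$. It is itself the score of a path along which $\beta$ has derivative one. Thus $(A-\pi)\zeta_\infty/i_\infty$ is the efficient influence function of $\beta$.

*Part (c).* Distinct exponentials and their products with $x$ are linearly independent. So there is a finitely supported signed measure $\sigma$ on $(0,\infty)$ with

$$
\int e^{-gx}\,d\sigma(x)=0\quad\text{for } g\in\{0,1,\rho,1+\rho\},\qquad 
\int xe^{-gx}\,d\sigma(x)=1\quad\text{for } g\in\{\rho,1+\rho\}.
$$

Divide $(0,1]$ into $r+2$ equal cells. Let $\lambda_x$ spread mass $x_j$ uniformly over cell $j$. Up to a positive factor not involving $x$ or $\rho$, the density of $O_r$ under $\lambda_x$ is

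$$
p_x=\rho^\Delta\prod_{j=1}^{r+2}x_j^{n_j}e^{-g_jx_j}.
$$

Here $n_j$ counts the recorded infections in cell $j$, and $g_j$ is the average over that cell of

$$
\rho\,I(t\le Y)+I\{|N\cap(0,t)|<r\}.
$$

At most $r+1$ infections are recorded, so some cell is empty. In an empty cell, $g_j\in\{0,1,\rho,1+\rho\}$. Consequently

$$
p_\sigma=\int p_x\,d\sigma^{\otimes(r+2)}(x)=0\quad\text{for every record}.
$$

Let $\dot p_\sigma$ be the derivative of this integral in $\log\rho$, with $\sigma$ held fixed. Consider records with one NCO infection in each of the first $r$ cells, nothing in cell $r+1$, and the primary infection in cell $r+2$. Take all infections close to the right ends of their cells. The factor for cell $r+1$ is $\int e^{-\rho x}d\sigma$, which vanishes and has derivative $-\rho$. Every other cell has a factor close to one. So $\dot p_\sigma\ne0$ on a set of positive measure. On the record with no infections, at least two factors vanish, so $\dot p_\sigma=0$ there.

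Let $Q$ be uniform on the support of $\sigma^{\otimes(r+2)}$. Since $\sigma$ has total mass zero, $Q_\pm=Q\pm\epsilon\sigma^{\otimes(r+2)}$ are probability laws for small $\epsilon>0$. They give the same null law of $O_r$. Their scores $\zeta_r^\pm$ are equal and strictly negative on the record with no infections, which has positive probability. They differ on another set of positive probability. Hence they are not proportional.

Suppose tests $\omega_n$ have asymptotic level $\alpha$ and attain (4) at both laws. Let $\mathcal L_n^\pm$ be the two likelihood ratios, and let $c_\pm$ be their limiting critical values. Under the null,

$$
E\big[\{I(\mathcal L_n^\pm>c_\pm)-\omega_n\}(\mathcal L_n^\pm-c_\pm)\big]\to0,
$$

because the integrand is nonnegative and the assumptions on level and power make the upper limit nonpositive. The likelihood ratios have continuous limit laws. Hence $\omega_n-I(\mathcal L_n^\pm>c_\pm)\to0$ in probability for both signs.

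However, the two log likelihood ratios have a nonsingular bivariate normal limit, since their scores are not proportional. The two indicators therefore disagree with positive limiting probability, a contradiction. ∎

### A.5 Proposition 1

Put $\pi_a=P(A=a)$, $L=\Lambda(t_0)$ and $\mu_a=1-e^{-\rho_aL}$. The unadjusted asymptotic variance is $\sum_a(1-p_a)/(\pi_ap_a)$.

The added function does not change the conditional variance given $(A,X,N,\Lambda)$. The adjusted variance is therefore at least

$$
\sum_a\frac{E[\mu_a(1-\mu_a)]}{\pi_ap_a^2}
=\sum_a\frac{1-p_a}{\pi_ap_a}\cdot\frac1{p_a}\,\frac{E[\mu_ae^{-\rho_aL}]}{E[e^{-\rho_aL}]} .
$$

The function $x\mapsto E[\mu_ae^{-xL}]/E[e^{-xL}]$ is nonincreasing. Indeed, its derivative is minus the covariance of $\mu_a$ and $L$ under a tilted law, and $\mu_a$ increases with $L$. Since $\rho_a\le1$, its value at $\rho_a$ is at least its value at $1$, which is $p_a(1-F_a)$. Each term of the unadjusted variance is thus multiplied by at least $1-F_a$. ∎
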